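# Rates of Escape for a Proximal-Type Algorithm with Zero Free Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a maximal monotone operator has no zero, the iterates of the hybrid proximal algorithm tend to infinity. We ask how fast. For every nonconstant, zero free, affine monotone operator on the Euclidean plane and every constant step size, we prove that $\|x_n\|\sim Cn^{2/3}$, with an explicit constant $C$, in two situations: without errors, for almost every starting point in a certain strip; and with small independent absolutely continuous errors, almost surely for every starting point. Exceptional starting points realize every exponent between $1/2$ and $1$. For exact iterations with step sizes bounded above and away from zero, we also bound the speed in uniformly convex and uniformly smooth Banach spaces, and we find the direction of escape when the range of the operator stays away from the origin.

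## 1. Introduction

Throughout, $X$ is a real Banach space which is uniformly convex and uniformly smooth, $f=\frac12\|\cdot\|^2$, and $J=\nabla f$ is the normalized duality mapping. The operator $A:X\to 2^{X^*}$ is maximal monotone and *zero free*, that is, $A^{-1}(0^*)=\varnothing$. The closure of the range of $A$ is convex [15], and $v$ denotes its element of least norm. We write $a_n\sim b_n$ if $a_n/b_n\to1$.

In a Hilbert space, the proximal point algorithm [16]

$$x_{n+1}=(I+\lambda A)^{-1}x_n \tag{1.1}$$

responds to a zero free operator in a simple way: $x_n/n\to-\lambda v$, by a theorem of Pazy [12]. Banach space counterparts of this result are due to Kohlberg and Neyman [9] and to Reich [13]. Limits of this kind are now used to detect unsolvable optimization problems [2].

To obtain strong convergence when zeroes exist, Solodov and Svaiter [17] combined (1.1) with a projection onto two half-spaces, a device which goes back to Haugazeau [6]. Their method was carried over to Banach spaces by Kamimura and Takahashi [7], by Gárciga Otero and Svaiter [5], and by Reich and Sabach [14]. For one operator and our choice of $f$, the algorithm of [14] is

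$$\begin{cases}x_0\in X,\\ \eta_n=\xi_n+\lambda_n^{-1}(Jy_n-Jx_n),\qquad \xi_n\in Ay_n,\\ H_n=\{z:\langle\xi_n,z-y_n\rangle\le0\},\\ W_n=\{z:\langle Jx_0-Jx_n,z-x_n\rangle\le0\},\\ x_{n+1}=\operatorname{proj}^f_{H_n\cap W_n}(x_0).\end{cases}\tag{1.2}$$

Here $\lambda_n>0$, the $\eta_n$ are computational errors, and $\operatorname{proj}^f$ is the Bregman projection. Section 4 of [14] shows that $\|x_n\|\to\infty$ in the zero free case. Similar alternatives appear in [3, 4, 17], and rates of convergence for Haugazeau's method on solvable problems are given in [11]. We know of no earlier determination of the rate at which (1.2) diverges.

One might expect the linear growth of (1.1) to persist. It does not, even in the simplest examples. Let $Ax=Bx+b$ be monotone and zero free on $\mathbb R^2$, with $B\ne0$. Let $\lambda_n=\lambda$ and put $\kappa=\lambda\operatorname{tr}B$. We prove that

$$\|x_n\|\sim\lambda\|v\|\left(\frac{2(4+3\kappa)}{\pi(2+\kappa)}\,n\right)^{2/3}\tag{1.3}$$

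for the exact algorithm and almost every $x_0$ near the line $A^{-1}(v)$. The same law holds almost surely for every $x_0$ if the errors are independent, absolutely continuous and uniformly of size $o(1/n)$.

The reason is that the motion transverse to $v$ is chaotic and is asymptotically governed by a Boole transformation. At distance $r$ from $x_0$, a typical step gains only about $1/r$ in distance. A proportion of order $r^{-1/2}$ of the steps gain a constant, and these rare steps determine the rate.

Section 2 collects the tools. The law (1.3) is established in Section 3 (Theorem 1). Section 4 treats general operators (Theorem 2). Section 5 describes exceptional orbits and shows that skew-adjoint operators obey a different law (Theorems 3 and 4). Section 6 concerns a minimization problem which is unbounded below.

## 2. Preliminaries

**2.1. Some facts about Bregman distances.** Let $D_f(y,x)=f(y)-f(x)-\langle Jx,y-x\rangle$. The function $f$ is totally convex on bounded sets and $J$ is uniformly continuous on them (see [14, Sections 2 and 5]). By homogeneity, for each $\varepsilon>0$ there is $C_\varepsilon$ such that

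$$\|x-y\|+\|Jx-Jy\|\le\varepsilon\rho+C_\varepsilon D_f(y,x)/\rho\qquad\text{whenever }\|x\|,\|y\|\le\rho.\tag{2.1}$$

From the proof of [14, Theorem 1] we recall that $H_n\cap W_n\subset W_{n+1}$ and

$$D_f(z,x_n)+D_f(x_n,x_0)\le D_f(z,x_0)\qquad\text{for all }z\in W_n.\tag{2.2}$$

In particular, $D_f(x_n,x_0)$ is nondecreasing. Moreover, $D_f(y_n,x_n)\le D_f(x_{n+1},x_n)$ when $\eta_n=0$.

**2.2. A property of resolvents.** If $Jx-Jy\in\mu Ay$ with $\mu>0$, and $w^*\in Aw$, then $\langle Jx-Jy-\mu w^*,y-w\rangle\ge0$. Hence

$$f(y)-f(x)+D_f(y,x)\le\mu\|w^*\|\,\|y-w\|+\|w\|\,\|Jx-Jy\|.\tag{2.3}$$

Put $z(\mu)=(J+\mu A)^{-1}Jx_0$. Part (i) below is of a familiar kind (cf. [13]). Part (ii) is a quantitative substitute for the truncation argument in [14, Theorem 2].

**Proposition 1.** (i) *The curve $z(\cdot)$ is continuous. As $\mu\to\infty$, we have $\|z(\mu)\|\to\infty$ and $z(\mu)/\mu\to-J^{-1}v$.*

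(ii) *Whatever the errors, if $D_f(y_k,x_0)\le D_f(z(\mu),x_0)$ for all $k\le n$, then $z(\mu)\in H_n\cap W_n\subset W_{n+1}$. In particular, (1.2) is well defined.*

**Proof.** (i) Write $\xi(\mu)=(Jx_0-Jz(\mu))/\mu\in Az(\mu)$. By (2.3) with $x=x_0$,

$$\|z(\mu)\|^2\le\mu\|w^*\|\,\|z(\mu)-w\|+O(1+\|z(\mu)\|).$$

Thus $z(\cdot)$ is locally bounded and $\limsup_{\mu\to\infty}\|\xi(\mu)\|\le\|v\|$. Since $X^*$ is uniformly convex, $\xi(\mu)\to v$, and so $z(\mu)/\mu\to-J^{-1}v$. Monotonicity gives

$$\langle Jz(\mu)-Jz(\nu),z(\mu)-z(\nu)\rangle\le|\mu-\nu|\,\|\xi(\nu)\|\,\|z(\mu)-z(\nu)\|,$$

which implies continuity. If $z(\mu)$ were bounded along a sequence $\mu\to\infty$, then $\xi(\mu)\to0^*$ along it, and a weak cluster point would be a zero of $A$.

(ii) Let $z=z(\mu)$. By monotonicity and the convexity of $D_f(\cdot,x_0)$,

$$\mu\langle\xi_k,z-y_k\rangle\le\langle Jz-Jx_0,y_k-z\rangle\le D_f(y_k,x_0)-D_f(z,x_0)\le0.$$

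So $z\in H_k$ for all $k\le n$. Since $W_0=X$, induction completes the proof. ∎

**2.3. Some facts about Boole transformations.** For $0<a<1$, let

$$T(p)=(1-a)p-a/p.$$

We regard $\mathbb R\cup\{\infty\}$ as a circle with coordinate $\arctan p$, and write $\langle p\rangle=\sqrt{1+p^2}$. In this coordinate $T$ is a smooth double covering with derivative

$$\Delta(p)=\frac{T'(p)\langle p\rangle^2}{\langle T(p)\rangle^2}=\frac{(1-a)p^2+a}{(1-a)^2p^2+a^2}\ge\frac1{\max\{a,1-a\}}>1 .$$

Note that $\langle T(p)\rangle$ is comparable to $|p|+1/|p|$. The transfer operator of $T$ is

$$\mathcal Lh(q)=\sum_{T(p)=q}h(p)/\Delta(p).$$

It is classical that $T$ maps Cauchy laws to Cauchy laws [10]. Explicitly,

$$\mathcal LP_y=P_{(1-a)y+a/y},\qquad\text{where }P_y(q)=\frac{y(1+q^2)}{y^2+q^2},\quad y>0.\tag{2.4}$$

To check this, take imaginary parts at $z=iy$ in the partial fraction identity $\sum_{T(p)=q}[T'(p)(p-z)]^{-1}=(q-T(z))^{-1}$.

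In particular $\mathcal L1=1$. The exponential mixing theorem for smooth expanding circle maps [1, Chapter 2] therefore provides $C$ and $\vartheta<1$ such that, for every $C^1$ function $h$ on the circle,

$$\|\mathcal L^mh-\bar h\|_\infty\le C\vartheta^m\|h\|_{C^1},\qquad\text{where }\bar h=\frac1\pi\int_{\mathbb R}\frac{h(q)}{1+q^2}\,dq.\tag{2.5}$$

**2.4. The algorithm for an affine operator.** Let $X$ be a Hilbert space, let $\lambda_n=\lambda$, and let $Ax=Bx+b$, where $B\neq0$ is bounded, monotone and has closed range $Y$. Monotonicity implies $\ker B=\ker B^*=Y^\perp$. Hence $v\ne0$ is the projection of $b$ onto $\ker B$, and $\ell=A^{-1}(v)$ is a translate of $\ker B$.

The iterates remain in $x_0+(\mathbb Rv\oplus Y)$. We shall allow errors only when this is the whole space. Take the point of $\ell$ nearest to $x_0$ as the origin, $-v$ as the direction of the first axis, and $\lambda\|v\|$ as the unit of length. We then work in $\mathbb R\times Y$, with

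$$\lambda A(s,t)=(-1,\lambda Bt),\qquad x_0=(0,c).$$

Write $x=x_n=(s,t)$, and let $e=(e^{(1)},e^{(2)})$ represent $\lambda\eta_n$. A superscript $+$ refers to the next iterate. With $M=I-(I+\lambda B)^{-1}$, acting on $Y$, and for $s>0$, put

$$r=\|x-x_0\|,\quad\tau=t-c,\quad q=M(t+e^{(2)}),\quad p=q+\tau/s,$$
$$d=1+\|q\|^2+e^{(1)}-\langle q,e^{(2)}\rangle .$$

Then $H_n=\{z:\langle(1,-q),z-x\rangle\ge d\}$. If $\|e\|\le1/2$, then $d\ge(1+\|q\|^2)/2$, and (2.2) gives

$$(r^+)^2\ge r^2+(1+\|q\|^2)/4.\tag{2.6}$$

This inequality does not require $s>0$.

Let $\zeta$ be the component of $(1,-q)$, or equivalently of $(0,-p)$, orthogonal to $x-x_0$. For $s,d>0$, Haugazeau's projection formula [4, 6] has two cases. If

$$r^2\|\zeta\|^2\le d\,(s-\langle q,\tau\rangle),\tag{2.7}$$

then the projection of $x_0$ onto $H_n$ lies in $W_n$. We call such a step *central*. It is given by

$$s^+=s+\frac{d-s\langle q,p\rangle}{1+\|q\|^2},\qquad t^+=c-s^+q.\tag{2.8}$$

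Otherwise both constraints are active. We call the step *lateral*, and

$$x^+=x+d\,\zeta/\|\zeta\|^2.\tag{2.9}$$

Finally, uniformly for bounded $c$ and bounded errors,

$$r^+\le r+O(1),\qquad\|t\|=O(1+\sqrt r),\qquad s=r+O(1).\tag{2.10}$$

Indeed, resolvents are nonexpansive, so $\|y_k-x_0\|\le r+C$ for $k\le n$, where $C=\|z(\lambda)-x_0\|+\sup\|e\|$. Choose $\mu$ with $\|z(\mu)-x_0\|=r+C$. Proposition 1 and (2.2) give

$$\|z(\mu)-x^+\|^2+(r^+)^2\le(r+C)^2.$$

The first coordinate of $z(\mu)$ is positive and the second has norm at most $\|c\|$. Since $r^+\ge r$ and $s^2=r^2-\|\tau\|^2$, we obtain (2.10).

## 3. A Two-Thirds Law for a Proximal-Type Algorithm

**Theorem 1.** *Let $X$ be the Euclidean plane and let $Ax=Bx+b$ be monotone and zero free, with $B\ne0$. Let $\lambda_n=\lambda>0$, $\kappa=\lambda\operatorname{tr}B$ and $\ell=A^{-1}(v)$.*

(i) *Suppose that $\eta_n=0$ for all $n$. There are $\delta>0$ and a Lebesgue null set $Z\subset[0,\delta)$ such that (1.3) holds whenever $\operatorname{dist}(x_0,\ell)\in[0,\delta)\setminus Z$.*

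(ii) *Let $x_0$ be arbitrary. Suppose that the $\eta_n$ are independent random vectors with densities, and that $\|\eta_n\|\le\delta_n$ for constants satisfying $n\delta_n\to0$. Then (1.3) holds almost surely.*

**Proof.** In the notation of Section 2.4, we have $Y=\mathbb R$, $M=a=\kappa/(1+\kappa)$ and $r^2\|\zeta\|^2=s^2p^2$. A lateral step reads

$$t^+=t-d/p,\qquad s^+=s-\tau(t^+-t)/s.\tag{3.1}$$

We must prove that

$$r_n^{3/2}\sim\tfrac32Kn,\qquad\text{where }K=\frac{4(4-a)}{3\pi(2-a)}.\tag{3.2}$$

Fix $C_1\ge2$. Call a state $(s,t,c)$ *admissible* if

$$s>0,\qquad |c|\le C_1,\qquad |t|\le C_1\sqrt r,\qquad r\ge r_*,$$

where $r_*$ is sufficiently large in terms of $a$ and $C_1$. In Claims 1–5 we iterate (2.8) and (3.1) from any admissible state, whether or not it arises from a run started at $x_0$. The errors form a fixed sequence and are assumed to satisfy $\|e\|\le1/r$ at every step. Inequality (2.6) remains valid. The *type* $j$ of a step is $0$ if the step is central and $\operatorname{sign}p$ if it is lateral.

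**Claim 1:** *Admissibility is preserved, $r^+=r+O(1)$, and $q=p+O(\langle p\rangle/r)$. For a lateral step,*

$$sp^2\ge1-O(1/r),\qquad q^+=T(p)+O(\langle T(p)\rangle/r).\tag{3.3}$$

*For a central step,*

$$sp^2\le1+O(1/r),\quad q^+=-asp+O(r^{-1/2}),\quad s^+=s+1-sp^2+O(r^{-1/2}).\tag{3.4}$$

We have $s=r+O(1)$, $q=at+O(1/r)$ and $\tau=O(\langle q\rangle)$. This gives the estimate for $q$, as well as $d=\langle p\rangle^2(1+O(1/r))$.

Each of the conditions (2.7) and $sp^2\le1$ forces $q=O(r^{-1/2})$. In that case the right-hand side of (2.7) is $s(1+O(1/r))$. This proves both assertions about $sp^2$. The other formulas follow by substitution in (3.1) and in (2.8), where $t^+=t-sp-q(s^+-s)$.

Since $|T(p)|\le\max\{(1-a)|p|,a/|p|\}$, in both cases

$$|t^+|\le\max\{(1-a)|t|,\sqrt r\}+O(r^{-1/2}).\tag{3.5}$$

It follows that $s^+=s+O(1)$ and that the new state is admissible. This proves Claim 1.

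Put $\varphi=\arctan q$. A $C^1$ curve of admissible states, parametrized by an interval, is called *regular* if

$$\dot\varphi\ne0,\qquad|\dot s|\le s|\dot\varphi|,\qquad|\dot c|\le|\dot\varphi|.$$

**Claim 2:** *On a regular curve, each type occupies an interval, and the image of this interval is a regular curve. Moreover,*

$$\left|\frac{\dot\varphi}{\dot\varphi^+}\right|=\begin{cases}\Delta(p)^{-1}\,(1+O(1/r)),&j=\pm1,\\[1mm] \dfrac{\langle q^+\rangle^2}{as}\,(1+O(r^{-1/2})),&j=0.\end{cases}\tag{3.6}$$

Parametrize the curve by $q$. Then $|\dot s|\le s/\langle q\rangle^2$ and $|\dot c|\le1$, so $\dot p=1+O(1/r)$. Central steps are those for which

$$\Theta:=sp^2-d(1-q\tau/s)\le0.$$

At a zero of $\Theta$ we have $|p|\sim s^{-1/2}$, and $\dot\Theta=2sp\dot p+O(1)$ has the sign of $p$. Also $\Theta<0$ where $p=0$. Hence each type occupies an interval.

Differentiating (3.1), with $\dot d=2q-e^{(2)}$, gives $\dot q^+=T'(p)(1+O(1/r))$. Differentiating (2.8) gives $\dot s^+=\dot s+O(\sqrt r)$ and $\dot q^+=-as(1+O(r^{-1/2}))$. Together with Claim 1, this proves (3.6).

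By (3.4) and Section 2.3, the ratio (3.6) is at most $\max\{a,1-a\}+o(1)$. Both formulas for $s^+$ yield

$$|\dot s^+-\dot s|=O(\sqrt r)\,(|\dot\varphi|+|\dot\varphi^+|).$$

Therefore $|\dot s^+|\le s^+|\dot\varphi^+|$ and $|\dot c|\le|\dot\varphi^+|$ if $r_*$ is large. This proves Claim 2.

We next introduce a model for the inverse of a step taken at distance about $\sigma^2$. For $q\in\mathbb R$, put $\omega=q/(a\sigma)$. Let $p_{-1}(q)<0<p_1(q)$ be the solutions of $T(p)=q$, and let $p_0(q)=-q/(a\sigma^2)$. Define the *gains*

$$\gamma_0(q)=1-\frac{1-a}{2-a}\,\omega^2,\qquad \gamma_j(q)=\begin{cases}\omega^2/(2-a),&jq<0,\\0,&jq\ge0\end{cases}\quad(j=\pm1).$$

Fix $\theta$ with $0<|\theta|\le1$. Choose a smooth function $\chi:\mathbb R\to[0,1]$ which equals $1$ for $|\omega|\le1+\theta^2$ and $0$ for $|\omega|\ge1+2\theta^2$. Define the *weights*

$$w_0(q)=\chi(\omega)e^{\theta\gamma_0}\frac{\langle q\rangle^2}{a\sigma^2},\qquad w_j(q)=\begin{cases}\chi(\omega)e^{\theta\gamma_j}/\Delta(p_j),&jq<0,\\1/\Delta(p_j),&jq\ge0\end{cases}\quad(j=\pm1).$$

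The next claim is a first order eigenvalue estimate for a transfer operator perturbed by rare events, in the spirit of Keller and Liverani [8]. We prove it directly. In Claims 3–5, constants other than $C_0$ may depend on $\theta$.

**Claim 3:** *There is $C_0$, depending only on $a$, with the following property. For all large $\sigma$ there is a function $h$, lying between two positive constants independent of $\sigma$, such that*

$$\sum_{j=-1}^1w_j(q)\,h(p_j(q))\le\exp\!\Big(\frac{K\theta+C_0\theta^2}{\sigma}\Big)\,h(q),\qquad q\in\mathbb R.\tag{3.7}$$

Let $\psi=\omega^2/(1+\omega^2)$ and

$$G(q)=a\Big[\chi(\omega)\big(e^{\theta\omega^2/(2-a)}+\omega^2e^{\theta\gamma_0}\big)-1\Big]+\theta^2\psi .$$

This function is smooth on the circle, $\|G\|_{C^1}=O(\sigma)$, and $|G|=O(\psi)=O(P_\sigma/\sigma)$. By dominated convergence and the equality $\int_{|\omega|>1}\omega^{-2}d\omega=2$,

$$\lim_{\sigma\to\infty}\sigma\bar G=\frac1{\pi a}\int_{\mathbb R}\frac{G}{\omega^2}\,d\omega=\frac\theta\pi\int_{-1}^1\Big(\frac1{2-a}+\gamma_0\Big)d\omega+O(\theta^2)=K\theta+O(\theta^2).\tag{3.8}$$

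The constants in these two error terms depend only on $a$.

By (2.5), we can choose $m=O(\log\sigma)$ with $\mathcal L^mG=\bar G+O(\sigma^{-2})$. Put $h=1+\sum_{k<m}\mathcal L^kG$. Then

$$\mathcal Lh+G=h+\bar G+O(\sigma^{-2}).\tag{3.9}$$

By (2.4), $\mathcal L^kP_\sigma=P_{u_k}$, where $u_k$ is comparable to $\max\{(1-a)^k\sigma,1\}$. Since $P_{u_k}(q)=O(\min\{u_k,\langle q\rangle^2/u_k\})$, summing two geometric series gives

$$|h(q)-1|=O\big(\sigma^{-1}\log\sigma+\sqrt\psi\big).\tag{3.10}$$

In particular, $h$ is uniformly bounded.

Let $j=\pm1$ and $jq<0$. Then $p_j=O(1/\langle q\rangle)$, and hence

$$h(p_j)=1+o(1),\qquad 1/\Delta(p_j)=a+O(\langle q\rangle^{-2}).\tag{3.11}$$

Here and below, $o(1)$ refers to $\sigma\to\infty$ and is uniform in $q$.

To bound $h$ from below, let $q$ be a minimum point of $h$ on the circle. If $h(q)<1/2$, then $\psi$ is bounded away from zero by (3.10). Now (3.9), (3.11), the identity $\mathcal L1=1$ and the inequality $G\ge-a+\theta^2\psi$ give

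$$h(q)\ge(1-a)h(q)+\theta^2\psi+o(1).$$

This is the required lower bound.

Where $\chi\ne0$, we also have $h(p_0)=1+o(1)$. Using (3.11) and $\psi/\langle q\rangle^2=O(\sigma^{-2})$, we find that the left-hand side of (3.7) equals

$$\mathcal Lh+G-\theta^2\psi+o(1)\psi+O(\sigma^{-2}).$$

By (3.9), for large $\sigma$ this is at most $h+\bar G-\theta^2\psi/2+O(\sigma^{-2})$. By (3.8) and (3.10),

$$|\bar G\,(h-1)|\le\theta^2\psi/2+O(\sigma^{-2}\log\sigma).$$

So the left-hand side of (3.7) is at most $(1+\bar G+o(1/\sigma))h$. Claim 3 now follows from (3.8).

Consider the orbits, indexed by $k\ge N$, which start on a regular curve. Let $j_k$ be the type of the $k$th step and let $\sigma_k=\lfloor\sqrt{r_k}\rfloor$. Given $n>N$, define a model orbit backwards by

$$\hat q_n=q_n,\qquad\hat q_k=p_{j_k}(\hat q_{k+1}).$$

At the $k$th step, the functions $p_j$, $\gamma_j$ and $w_j$ are taken with $\sigma=\sigma_k$.

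**Claim 4:** *If $r_N$ is sufficiently large in terms of $\theta$, then*

$$e^{\theta r_n}\left|\frac{\dot\varphi_N}{\dot\varphi_n}\right|\le e^{C_2E_n}\prod_{k=N}^{n-1}w_{j_k}(\hat q_{k+1}),\qquad E_n:=r_N+\sqrt{r_n}+\sum_{k=N}^n\frac{\langle q_k\rangle}{r_k},\tag{3.12}$$

*where $C_2$ does not depend on $n$ or on the orbit.*

By Claim 1, $\arctan p_{j_k}(q_{k+1})=\varphi_k+O(1/r_k)$. In the coordinate $\arctan q$, the maps $p_{\pm1}$ have Lipschitz constant at most $\max\{a,1-a\}$. The map $p_0$ has Lipschitz constant at most $a+o(1)$ on $|q|\le a\sigma+O(1)$, which is the relevant range by (3.4). Since $r_k$ increases, backward induction yields

$$\arctan\hat q_k-\varphi_k=O(1/r_k).$$

Consequently, $\hat q_k-q_k=O(\langle q_k\rangle^2/r_k)=O(1)$.

Now consider one step. Put $\epsilon=(\langle q\rangle+\langle q^+\rangle)/r$ if it is lateral and $\epsilon=r^{-1/2}$ if it is central. If $j=0$ or $j\hat q^+<0$, then $|\hat q^+|\le a\sigma+O(1)$ by Claim 1, so the cutoff $\chi$ equals $1$. Thus (3.6) gives

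$$w_j(\hat q^+)=|\dot\varphi/\dot\varphi^+|\,\exp\big(\theta\gamma_j(q^+)+O(\epsilon)\big).\tag{3.13}$$

The gains telescope. More precisely, let $V=s+t^2/((2-a)s)$, so that $V=r+O(1)$. Then

$$V^+-V=\gamma_j(q^+)+O(\epsilon).\tag{3.14}$$

For a central step, this follows from (3.4). For a lateral step, (3.1) gives

$$V^+-V=\frac1s\Big(t^2-tt^++\frac{(t^+)^2-t^2}{2-a}\Big)+O(\epsilon).$$

If $jq^+\ge0$, then $t^+=(1-a)t+O(1)$ by (3.3), and the bracket is $O(\langle q\rangle)$. If $jq^+<0$, then $t=O(1)$, and the bracket is $(t^+)^2/(2-a)+O(\langle q^+\rangle)$. This proves (3.14).

By (3.4), a central step increases $r$ by $1-sp^2/2+o(1)\ge1/3$. The values of $\epsilon$ at central steps therefore sum to $O(\sqrt{r_n})$. Multiplying (3.13) over $k$ and using (3.14), we obtain (3.12).

**Claim 5:** *Relation (3.2) holds for almost every point of a regular curve.*

Fix $\theta$. By (2.6) and Claim 2, we may advance a fixed number of steps and split the curve into finitely many regular curves to which Claims 3 and 4 apply. Put

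$$F_n=\theta r_n-(K\theta+C_0\theta^2)\sum_{k=N}^{n-1}\sigma_k^{-1}-C_2E_n .$$

Prescribe the nondecreasing sequence $\sigma_N,\dots,\sigma_{n-1}$, and let $i$ be its last term. By Claim 2, each sequence of types occupies an interval on which $\varphi_n$ is strictly monotone. On each such interval, change variables from $\varphi_N$ to $\varphi_n$ and use (3.12). Then sum over all sequences of types by iterating (3.7).

There are at most $i$ blocks of equal $\sigma_k$, and each block costs a factor $\sup h/\inf h\le C$. Hence the integral of $e^{F_n}|d\varphi_N|$ over the points with the prescribed sequence is at most $\pi C^i$.

There are at most $n^i$ sequences with last term $i$. For large $n$, it follows that

$$\int e^{F_n}\,n^{-3\sigma_{n-1}}\,|d\varphi_N|\le\pi\sum_{i\ge1}(C/n^2)^i=O(n^{-2}).$$

By the Borel–Cantelli lemma, almost every orbit satisfies $F_n\le3\sqrt{r_n}\log n$ for all large $n$.

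Let $S_n=\sum_{k=N}^{n-1}r_k^{-1/2}$. Since $r_k=O(k)$, we have $S_n\to\infty$. By (2.6), $\log n=O(\log r_n)$ and $\sum_{k=N}^n\langle q_k\rangle^2/r_k=O(r_n)$. Also $\sum_{k=N}^n1/r_k=o(S_n)$. The Cauchy–Schwarz inequality therefore gives $E_n=o(r_n+S_n)$. Thus, almost everywhere,

$$\theta r_n\le(K\theta+C_0\theta^2)S_n+o(r_n+S_n).$$

Taking $\theta=\pm1,\pm\frac12,\pm\frac13,\dots$, we conclude that $r_n\sim KS_n$ almost everywhere. Then $S_{n+1}-S_n\sim(KS_n)^{-1/2}$, so $S_n^{3/2}\sim\frac32K^{-1/2}n$. This is (3.2).

**Claim 6:** *Assertions (i) and (ii) hold.*

For (i), consider $|c|\le1$ and choose $C_1$ according to (2.10). If $c=0$, then $x_n=(n,0)$, and (2.7) is strict for $n\ge1$. For fixed $N$ and small $c$, the first $N$ iterates thus depend smoothly on $c$ and satisfy $t_{n+1}=c-as_{n+1}t_n$. At $c=0$, symmetry gives $ds_N/dc=0$, and the recursion gives

$$\frac{dt_N}{dc}=(-a)^NN!\sum_{k=0}^N\frac{(-1/a)^k}{k!}.\tag{3.15}$$

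The sum tends to $e^{-1/a}\ne0$, so $|dt_N/dc|\to\infty$. For a sufficiently large $N$, the curve $c\mapsto(s_N,t_N,c)$ is therefore regular near $c=0$. Claim 5 proves (i).

For (ii), use (2.6), (2.10) and Claim 1 to choose nonrandom $C_1$, $C$ and $N$ with two properties. First, $x_n$ is admissible and $r_n\le Cn$ for all $n\ge N$. Second, $\|e\|\le1/r$ holds at step $N$, and also along every orbit which starts at time $N+1$ from an admissible state with $r\le C(N+1)$. The second property is available because $n\delta_n\to0$.

Condition on all the errors except $\eta_N$. Let $\Omega$ be the set of such states at time $N+1$ for which (3.2) fails. Vertical segments of admissible states are regular. So are admissible segments of the line $\partial W_N$, on which $|ds/d\varphi|=O(\sqrt r)$. By Claim 5 and Fubini's theorem, $\Omega$ has zero area and $\Omega\cap\partial W_N$ has zero length.

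If step $N$ is central, then (2.8) shows that $e\mapsto x_{N+1}$ is a local diffeomorphism: $e^{(2)}$ determines $q$, and $e^{(1)}$ then determines $s^+$. If the step is lateral, then for fixed $e^{(2)}$ the point $x_{N+1}\in\partial W_N$ is a nonconstant affine function of $e^{(1)}$, by (3.1). Since $\eta_N$ has a density, the event $x_{N+1}\in\Omega$ has probability zero. Theorem 1 is proved. ∎

**Remark 1.** The set $Z$ contains $0$, because $x_n=x_0-n\lambda v$ when $x_0\in\ell$. We do not know whether (i) holds with $\delta=\infty$. The restriction to a strip serves only to produce the first regular curve.

## 4. General Zero Free Operators

We return to the Banach space setting of Section 1. In Pazy's theorem, the limit describes both a direction and a speed. For (1.2) the direction survives, while the speed becomes an upper bound.

**Theorem 2.** *Let $A$ be maximal monotone and zero free. Suppose that $\eta_n=0$ and $0<\inf\lambda_n\le\sup\lambda_n<\infty$.*

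(i) *We have $\limsup_{n\to\infty}\|x_n\|/(\lambda_0+\dots+\lambda_{n-1})\le\|v\|$.*

(ii) *If $J$ is Lipschitz with constant $L$ (in a Hilbert space, $L=1$), then*
$$\liminf_{n\to\infty}\frac{\|x_n\|}{(\lambda_0^2+\dots+\lambda_{n-1}^2)^{1/2}}\ge\frac{\|v\|}{\sqrt L}.$$

(iii) *If $v\ne0^*$, then $x_n/\|x_n\|\to-J^{-1}v/\|v\|$ strongly.*

**Proof.** By [14, Corollary 2], $\|x_n\|\to\infty$. Put

$$R_n=\sqrt{2D_f(x_n,x_0)},\qquad\rho_n=\max_{k\le n}\sqrt{2D_f(y_k,x_0)}.$$

Then $R_n\sim\|x_n\|$. Since $y_0=z(\lambda_0)$, Proposition 1(i) provides $\mu_n\ge\lambda_0$ with $2D_f(z(\mu_n),x_0)=\rho_n^2$. By Proposition 1(ii) and (2.2),

$$2D_f(z(\mu_n),x_{n+1})+R_{n+1}^2\le\rho_n^2.\tag{4.1}$$

Fix $w^*\in Aw$. Inequality (2.3) shows that $\|y_n\|\le\|x_n\|+O(1)$. It also gives

$$\begin{aligned}D_f(y_n,x_0)-D_f(x_n,x_0)\le{}&\lambda_n\|w^*\|\,\|y_n-w\|+\|w\|\,\|Jx_n-Jy_n\|\\&+\|x_0\|\,\|x_n-y_n\|-D_f(y_n,x_n).\end{aligned}$$

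By (2.1), the last three terms together are at most $o(R_n)$. Since $\|w^*\|$ can be taken arbitrarily close to $\|v\|$,

$$\sqrt{2D_f(y_n,x_0)}\le R_n+\lambda_n\|v\|+o(1).\tag{4.2}$$

By (4.1), $R_n\le\rho_{n-1}$. Hence $\rho_n\le\rho_{n-1}+\lambda_n\|v\|+o(1)$, which proves (i).

If $J$ is $L$-Lipschitz, then $D_f(y,x)\ge\|Jx-Jy\|^2/(2L)$, as for every convex function with an $L$-Lipschitz gradient. By Section 2.1,

$$R_{n+1}^2-R_n^2\ge2D_f(y_n,x_n)\ge\lambda_n^2\|\xi_n\|^2/L\ge\lambda_n^2\|v\|^2/L.$$

This proves (ii).

Finally, $\rho_n\le R_{n+1}+O(1)$ by (4.2). Thus $D_f(z(\mu_n),x_{n+1})=O(R_{n+1})$ by (4.1), and $\|z(\mu_n)-x_{n+1}\|=o(R_{n+1})$ by (2.1). Since $\mu_n\to\infty$, assertion (iii) follows from Proposition 1(i). ∎

## 5. Consequences and Variations

For a Hilbert space, constant step sizes and $v\ne0$, Theorem 2 places $\|x_n\|$ between the orders $\sqrt n$ and $n$. Each operator in Theorem 1 fills this entire range.

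**Theorem 3.** *Let $A$ and $\lambda$ be as in Theorem 1, and let $\eta_n=0$. If $0\le b_{n+1}-b_n\le\lambda\|v\|$ and $b_n/\sqrt n\to\infty$, then there is a starting point for which $\|x_n\|\sim b_n$. There is also a starting point for which $\|x_n\|=O(\sqrt n)$.*

**Proof.** We keep the normalization $\lambda\|v\|=1$. Choose $0<\alpha<\beta$ with $T(\beta)>0$ and $T(\alpha)<-\beta$. Consider the following sets of admissible states:

$$U_{\pm1}=\{\alpha\le\pm p\le\beta\},\qquad U_0=\{|sp|\le2\beta/a\}.$$

Say that an arc *crosses* one of these sets if it lies in the set and attains both extreme values of $p$ or, respectively, of $sp$.

Take $r_*$ large. By Claim 1, steps from $U_j$ have type $j$. By the intermediate value theorem, the image of an arc crossing $U_0$ contains arcs crossing all three sets. Likewise, the image of an arc crossing $U_{\pm1}$ contains arcs crossing $U_{\mp1}$ and $U_0$.

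Take the regular curve of Claim 6 over a compact interval symmetric about $c=0$. Its images cannot all lie in $U_0$, since their lengths in $\varphi$ would grow geometrically by (3.6). By symmetry, the first image which is not contained in $U_0$ has a subarc crossing $U_0$.

Now let $\mathcal N$ be any set of positive integers. Nested compact intervals provide a value of $c$ such that, for all large $n$, the state lies in $U_0$ if $n\in\mathcal N$ and in $U_{-1}\cup U_1$ otherwise.

A step from $U_0$ increases $r$ by $1+o(1)$. A step from $U_{\pm1}$ increases it by $O(1/r)$, which is $O(n^{-1/2})$ by (2.6). Hence

$$r_n=(1+o(1))\,\#\{k\in\mathcal N:k<n\}+O(\sqrt n).$$

The two assertions follow on taking $\mathcal N=\{n:\lfloor b_{n+1}\rfloor>\lfloor b_n\rfloor\}$ and $\mathcal N=\varnothing$, respectively. ∎

Skew-adjoint operators arise from bilinear saddle point problems. For them, the chaotic map $T$ is replaced by the stable map $u\mapsto(1-a)u+a/u$, and no intermediate rate occurs.

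**Theorem 4.** *Let $X$ be a Hilbert space and let $Ax=Bx+b$ be zero free, where $B=-B^*\ne0$ is bounded and has closed range. Let $\lambda_n=\lambda$ and $\eta_n=0$. Then, for every $x_0$,*

$$\text{either}\quad\|x_n\|\sim\lambda\|v\|\,n\quad\text{or}\quad\|x_n\|\sim2\lambda\|v\|\sqrt n .$$

*There is $\delta>0$ such that the second alternative holds whenever $0<\operatorname{dist}(x_0,A^{-1}(v))<\delta$.*

**Proof.** We use Section 2.4. All estimates are for large $r$ and are uniform for bounded $c$. Skewness gives $\langle Mt,t\rangle=\|Mt\|^2$. Since $M$ and $I-M$ are invertible on $Y$, there is $a_0\in(0,1/2]$ such that

$$a_0\|t\|^2\le\|Mt\|^2\le(1-a_0)\|t\|^2.$$

We have $\zeta=(0,-p)+\langle p,\tau\rangle(s,\tau)/r^2$. By (2.10), it follows that $\|\zeta\|^2=\|p\|^2(1+O(1/r))$. Hence a central step requires $\|q\|=O(r^{-1/2})$, and a lateral step satisfies

$$t^+=t-\frac d{\|p\|^2}\big(p+O(\|p\|/r)\big).\tag{5.1}$$

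Suppose that $u:=\|q\|^2\ge a_0/4$. Then the step is lateral, and $q^+=q-(1+1/u)Mq+O(\|q\|/r)$. With $a=\|Mq\|^2/u\in[a_0,1-a_0]$, this gives

$$u^+=\big((1-a)u+a/u\big)(1+O(1/r))\ge a_0 .$$

So the condition $u\ge a_0/4$ persists. The function $\Phi(u)=(u-1)^2/u$ satisfies

$$\Phi\big((1-a)u+a/u\big)=\frac{((1-a)u-a)^2}{(1-a)u^2+a}\,\Phi(u)\le(1-a_0)\Phi(u).$$

Therefore $\Phi(u^+)\le(1-a_0)\Phi(u)+O((1+\Phi(u))/r)$, and $u\to1$. Consequently $(r^+)^2-r^2=d^2/\|\zeta\|^2\to4$, which is the second alternative.

By (5.1), every lateral step has $\|t^+-t\|\ge1$, so that $u$ or $u^+$ is at least $a_0/4$. Thus a single lateral step at large $r$ forces the second alternative.

If there is no such step, then all steps at large $r$ are central and $t$ is bounded. The identity $s^+q=c-t^+$ then shows that $q$ and $p$ are $O(1/r)$. By (2.8), $s^+-s\to1$, which is the first alternative.

For the last assertion, note that (3.15) holds with $M$ in place of $a$, and that $\exp(-M^{-1})$ is invertible. We can therefore fix a large $N$ such that, for all small $c\ne0$, we have $\|t_N\|\ge\|c\|$, the preceding estimates apply from time $N$ on, and $s_k\sqrt{a_0}\ge3$ for $k\ge N$. If all later steps were central, then

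$$\|t_{k+1}\|\ge3\|t_k\|-\|c\|\ge2\|t_k\|\qquad(k\ge N).$$

This contradicts the boundedness of $t$. ∎

## 6. An Application of the Two-Thirds Law

Proposition 7 of [14] applies (1.2) to the subdifferential of a convex function and concludes that $\|x_n\|\to\infty$ when there is no minimizer. We can now give the rate for a linear objective with a quadratic penalty.

**Proposition 2.** *Let $X$ be a Hilbert space, let $S$ be a proper closed affine subspace, and let $\langle b,\cdot\rangle$ be nonconstant on $S$. For $\beta>0$, put*

$$g(x)=\langle b,x\rangle+\tfrac\beta2\operatorname{dist}^2(x,S).$$

*Apply (1.2) to $A=\nabla g$ with $\lambda_n=\lambda$ and $\eta_n=0$. There are $\delta>0$ and a null set $Z\subset[0,\delta)$ with the following property. Whenever $\operatorname{dist}(x_0,A^{-1}(v))\in[0,\delta)\setminus Z$, the law (1.3) holds with $\kappa=\lambda\beta$, and $-g(y_n)/n^{2/3}$ eventually lies between two positive constants.*

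**Proof.** Here $B$ is $\beta$ times an orthogonal projection, so $M=aI$ on $Y$, with $a=\kappa/(1+\kappa)$. For $c\ne0$, the iterates remain in the plane $\mathbb R\times\mathbb Rc$, and Theorem 1(i) applies.

In the normalized coordinates, $y_n=(s_n+1,(1-a)t_n)$. Hence

$$g(y_n)=\lambda\|v\|^2\big(-s_n+\tfrac12a(1-a)t_n^2\big)+O(1).$$

By (3.5), $t_n^2\le(1+o(1))s_n$. Since $a(1-a)/2\le1/8$, the last assertion follows. ∎

For the same function, the values along the classical iteration (1.1) decrease linearly in $n$.
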